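# Testing and Selecting the Number of Components in Mixtures of Regressions with Varying Mixing Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of components in a normal mixture of linear regressions whose mixing proportions are unknown, positive, smooth functions of a covariate. We assume that the covariates have a continuous positive density on a cube and that no two components coincide at any covariate value. Each proportion is fitted by an undersmoothed piecewise polynomial with $N$ coefficients, where $n^\gamma\le N\le n^{1/2-\gamma}$ for some $\gamma>0$. The fitted components have parameters in a compact set and a slowly vanishing minimum share.

In this setting, every superfluous component adds $N+O_p(\sqrt N)$ to twice the maximized log-likelihood. A penalty of size $o(n)$ per component selects the order consistently from a bounded range if and only if its excess over $N$, divided by $\sqrt N$, tends to infinity. In particular, AIC is consistent. The standardized likelihood ratio for $C$ against $C+1$ components converges to the maximum of an explicit Gaussian process. For $C=1$, with $p$ predictors independent of the covariate in the proportions, the limit is the largest eigenvalue of a $(p+2)\times(p+2)$ Gaussian orthogonal ensemble matrix. The conditional bootstrap is asymptotically valid. For $N\le n^{1/4-\gamma}$, the test attains the optimal Hellinger detection rate over a class of alternatives whose proportions are bounded below and well approximated by the piecewise polynomials.

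**Keywords:** Mixture of regression models, Number of components, Generalized likelihood ratio, Wilks phenomenon, Minimal penalty, Gaussian orthogonal ensemble

## 1. INTRODUCTION

Mixtures of linear regressions (Goldfeld and Quandt, 1973) describe a response generated by one of several unobserved linear regimes. Young and Hunter (2010) and Huang and Yao (2012) let the regime probabilities be unknown functions of a covariate $z$. With $\mathbf x=(1,x^T)^T$, the model is

$$Y|_{X=x,Z=z}\sim\sum_{c=1}^C\pi_c(z)\,\mathcal N(\mathbf x^T\beta_c,\sigma_c^2).\tag{1.1}$$

Huang and Yao developed the estimation theory for known $C$. They noted that the degrees of freedom of (1.1) are unclear, and left the choice of $C$ open. The review of Xiang et al. (2019) lists the same problem as open, for the same reason.

Much is known when the proportions are constant or parametric. The likelihood ratio for the order may diverge (Hartigan, 1985), and its limits are nonstandard (Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003). Unknown variances require high-order expansions, as in Chen and Li (2009) and, for regression, Kasahara and Shimotsu (2015). Shen and He (2015) tested homogeneity with logistic proportions. Keribin (2000) proved consistency of penalized likelihood. Gassiat and van Handel (2013) found that $\log\log n$ is the minimal penalty order for strong consistency in location mixtures, and Mendes (2026) treated parametric mixtures of experts by penalized least squares.

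For mixtures with nonparametric parts, Huang et al. (2018) and Zhao et al. (2026) proved Wilks theorems in the sense of Fan et al. (2001). These concern the coefficient functions, with the order fixed and known. Huang et al. (2013) proposed choosing the order by BIC with effective degrees of freedom. We know of no null distribution or minimal penalty for the order of (1.1). The difficulty is that a superfluous component brings an unknown function together with parameters that are not identified.

We solve this problem for the likelihood in which each proportion is a piecewise polynomial with $N$ coefficients. The covariate $Z$ may be multivariate and may overlap with $X$, and the variances are unknown and may differ. We require a positive design density, positive smooth proportions, components that differ at every $x$, undersmoothing with $n^\gamma\le N\le n^{1/2-\gamma}$, and the constraints (2.1) below. Under these conditions we obtain three results.

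(a) Each superfluous component has $N$ degrees of freedom, up to $O_p(\sqrt N)$. This leads to a necessary and sufficient condition for a penalty of size $o(n)$ to select the order consistently from a bounded range.

(b) The likelihood ratio for $C$ against $C+1$ components, centered by $N$ and scaled by $\sqrt{2N}$, converges to the maximum of a Gaussian process built from first derivatives of the component densities. For $C=1$ the limit is free of the regression parameters. If also $X$ is independent of $Z$, it is the top eigenvalue of a Gaussian symmetric matrix.

(c) The conditional bootstrap has the correct asymptotic level. If $N\le n^{1/4-\gamma}$, the test detects the admissible alternatives of Section 2.3 at squared Hellinger distance of larger order than $\sqrt N/n$. No test detects all of them at a smaller order.

The mechanism is specific to varying proportions. A superfluous component splits a true one along some direction $u$ in parameter space. Varying the relative weight of the two halves then fits $N$ independent first-order scores in direction $u$. The direction is shared by all values of $z$, so maximizing over it is an eigenvalue-type problem. The higher derivatives that govern the parametric theory drop out of the limit.

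Section 2 defines the procedure and states the theorems. Section 3 gives examples and Section 4 discusses the scope of the results. The conditions and proofs are in Section 5.

## 2. TESTING PROCEDURE AND ASYMPTOTIC PROPERTIES

### 2.1 The Model and Its Likelihood

We observe $(W_i,Y_i)$, $i=1,\dots,n$, with $W_i\in[0,1]^q$. The predictor $X\in[0,1]^p$, $p\ge0$, and the covariate $Z\in[0,1]^d$, $d\ge1$, are subvectors of $W$ and may share coordinates. For $\theta=(\beta,\sigma^2)$, let $\phi_\theta(y|w)$ be the normal density with mean $\mathbf x^T\beta$ and variance $\sigma^2$. The true conditional density is $g_0=\sum_{c\le C}\pi_c(z)\phi_{\theta_c}$.

Divide $[0,1]^d$ into $M=h^{-d}$ cubes of side $h$. Let $\mathcal S$ consist of the functions that are polynomials of degree at most $r$ on each cube, with $r$ fixed. Its dimension is

$$N=MR,\qquad R=\binom{r+d}{d}.$$

Let $\mathcal M_K$ be the class of mixtures $g=\sum_{k\le K}\lambda_k(z)\phi_{\vartheta_k}$ such that

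$$\lambda_k\in\mathcal S,\quad\lambda_k\ge0,\quad\sum_k\lambda_k=1,\quad\frac1n\sum_{i=1}^n\lambda_k(Z_i)\ge\varepsilon_n,\quad\vartheta_k\in\Theta.\tag{2.1}$$

Here $\Theta$ is compact, which keeps the likelihood bounded, and $\varepsilon_n\to0$ slowly, for instance $\varepsilon_n=1/\log n$. Only the overall share of a component is bounded below, so a fitted proportion may vanish on part of the covariate space. Define

$$\ell(g)=\sum_{i=1}^n\log g(Y_i|W_i),\qquad L_K=\max_{g\in\mathcal M_K}\ell(g),\qquad T_K=2(L_K-L_C),$$

and the Hellinger distance

$$H^2(g,g')=\frac1n\sum_{i=1}^n\int\left\{\sqrt{g(y|W_i)}-\sqrt{g'(y|W_i)}\right\}^2dy.$$

All probabilities are conditional on the covariates, and all statements hold for almost every covariate sequence. The results under $g_0$ therefore also hold unconditionally.

### 2.2 Asymptotic Properties

We use Conditions (A)–(D) of Section 5. They ask for a continuous positive design density, for interior parameters with distinct pairs $(\mathbf x^T\beta_c,\sigma_c^2)$ at every $x$, and for positive $s$-Hölder proportions. The tuning must satisfy $n^\gamma\le N\le n^{1/2-\gamma}$ and $\varepsilon_n=n^{-o(1)}$, together with $nh^{2s}=o(\sqrt N)$ when $C\ge2$.

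**Theorem 1.** *Assume Conditions (A)–(D).*

*(a) For every fixed $K>C$,*
$$T_K=(K-C)N+O_p(\sqrt N).$$

*(b) Fix $\bar K>C$, let $0\le\mathrm{pen}_n=o(n)$, and let $\hat C$ maximize $2L_K-K\,\mathrm{pen}_n$ over $1\le K\le\bar K$. Then $P(\hat C=C)\to1$ if and only if*
$$(\mathrm{pen}_n-N)/\sqrt N\to\infty.$$

AIC uses $\mathrm{pen}_n=2(N+p+2)$ and is therefore consistent, while half of the AIC penalty is not. The extra factor $\log n$ in BIC is unnecessary. The factor of two resembles the one found by Birgé and Massart (2007) for Gaussian model selection.

We next identify the fluctuations for one extra component. For functions $f,f'$ of $(y,w)$, put

$$[f,f']_z=\mathrm E\left\{\int\frac{f(y|W)f'(y|W)}{g_0(y|W)}\,dy\ \Big|\ Z=z\right\}.$$

For a unit vector $u\in\mathbb R^{p+2}$, let $\partial_u\phi_{\theta_c}$ be the derivative of $\phi_\theta$ at $\theta_c$ in direction $u$. Let $S_z(c,u)$ be its residual after $[\cdot,\cdot]_z$-projection on the span of $\phi_{\theta_l}-\phi_{\theta_C}$, $l<C$. This residual is nonzero for almost every $z$. Let $\rho_z(c,u;c',u')$ be the cosine of the angle between $S_z(c,u)$ and $S_z(c',u')$.

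**Theorem 2.** *Assume Conditions (A)–(D).*

*(a) There is a centered Gaussian process $G$ with continuous paths and covariance*
$$\mathrm{Cov}\{G(c,u),G(c',u')\}=\int_{[0,1]^d}\rho_z^2(c,u;c',u')\,dz,\tag{2.2}$$
*and*
$$\frac{T_{C+1}-N}{\sqrt{2N}}\xrightarrow{D}G^*=\max_{c\le C}\ \max_{|u|=1}G(c,u).$$

*(b) If $C=1$, the law of $G^*$ does not depend on $\theta_1$. If in addition $\mathrm E(\mathbf x\mathbf x^T|Z)$ is constant, then*
$$\frac{T_2-N}{\sqrt{2N}}\xrightarrow{D}\lambda_{\max}(\Xi).$$
*Here $\Xi$ is a symmetric $(p+2)\times(p+2)$ matrix with independent entries on and above the diagonal, distributed as $\mathcal N(0,1)$ on the diagonal and $\mathcal N(0,1/2)$ above it.*

Generalized likelihood ratios usually have a standard normal limit under this centering and scaling. Part (b) is a Wilks phenomenon with a different limit. Eigenvalue limits for likelihood ratios are known at singular points of some finite-dimensional models, such as factor analysis (Drton, 2009).

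### 2.3 Bootstrap Calibration and Power

For $C\ge2$ the covariance (2.2) involves the null parameters. We use the conditional bootstrap, which Huang and Yao (2012) applied to testing constancy of the proportions. Let $\hat g$ maximize $\ell$ over $\mathcal M_C$. Draw $Y_i^*$ independently from $\hat g(\cdot|W_i)$ and compute $T^*_{C+1}$. Reject when $P^*(T^*_{C+1}\ge T_{C+1})\le\alpha$, where $0<\alpha<1$.

Call a sequence $g_n$ of $(C+1)$-component mixtures with parameters in $\Theta$ *admissible* if:

- its first $C$ parameter vectors converge to a limit satisfying Condition (B);
- its proportions are bounded below by a positive constant and lie within $o(N^{1/4}n^{-1/2})$ of $\mathcal S$ in supremum norm.

The last component may be arbitrarily close to any of the others. The approximation requirement holds for proportions in a fixed $s$-Hölder ball when $s\le r+1$ and $nh^{2s}=o(\sqrt N)$. Write $\Delta_n=\inf_{g\in\mathcal M_C}H(g,g_n)$.

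**Theorem 3.** *Assume Conditions (A)–(D).*

*(a) Under $g_0$, the rejection probability of the bootstrap test tends to $\alpha$.*

*(b) Suppose also that $N\le n^{1/4-\gamma}$. Along every admissible sequence with $n\Delta_n^2/\sqrt N\to\infty$, the rejection probability tends to one.*

*(c) Let $\Delta_n^0>0$ satisfy $n(\Delta_n^0)^2/\sqrt N\to0$. For any test of asymptotic level $\alpha$ at $g_0$, there is an admissible sequence with $\Delta_n\ge\Delta_n^0$ for large $n$ along which the power is at most $\alpha+o(1)$.*

## 3. EXAMPLES

**Example 1.** Huang and Yao (2012) simulate two crossing lines with variances $0.09$ and $0.16$, with $Z=X$ uniform and $\pi_1(z)=0.1+0.8\sin(\pi z)$. Because the variances differ, the components are distinct at every $x$. With piecewise linear fits we may take $s=2$. Theorems 1, 2 and 3(a) then apply for $N\asymp n^t$ with $2/9<t<1/2$, and Theorem 3(b) applies for $2/9<t<1/4$.

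**Example 2.** Let $p=0$ and $C=1$. The null hypothesis is a single normal population, and the alternative has two normal populations whose shares vary with $z$. The formula for the eigenvalues of a $2\times2$ matrix gives

$$\frac{T_2-N}{\sqrt N}\xrightarrow{D}U_0+\sqrt{U_1^2+U_2^2},$$

where $U_0,U_1,U_2$ are independent standard normal variables.

**Example 3.** Test $C=1$ against two components that differ only in their intercepts, by $\delta_n\to0$. Let $\pi_1$ be fixed and $s$-Hölder with values in $(0,1)$, and suppose that $\pi_1(Z)$ is not an affine function of $X$. Then $\mathrm E(Y|W)=\mathbf x^T\beta+\delta_n\pi_1(Z)$. Differences of means are bounded by a constant times the Hellinger distance, so $\Delta_n$ is at least a constant multiple of $\delta_n$.

For $d=1$ and $s=2$, Theorem 3(b) shows that any $\delta_n\gg n^{-4/9}$ is detected, if $N/n^{2/9}\to\infty$ slowly enough. In contrast, with constant proportions $1/2$ the mixture is within Hellinger distance $O(\delta_n^4)$ of a single normal regression. No test then detects $\delta_n=o(n^{-1/8})$.

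## 4. DISCUSSION

The theorems concern global maximizers of the piecewise polynomial likelihood. They do not cover the kernel backfitting estimator. The lower bound on the shares in (2.1) excludes fitted components that are far from all the true ones, and we have not analyzed the likelihood without it. Condition (B) excludes two components that have equal variances and whose regression lines meet on the support of $X$.

For two or more extra components we obtain the centering and a bound of order $\sqrt N$ on the fluctuations. This suffices for order selection, but we have not found the limit law. The optimality in Theorem 3 refers to the admissible class, which contains piecewise polynomial perturbations and is larger than a fixed Hölder ball. Finally, the results are asymptotic, and we report no finite-sample study.

## 5. PROOFS

**Regularity Conditions**

A. The $W_i$ are independent, with a common continuous positive density on $[0,1]^q$. Given the covariates, the $Y_i$ are independent, and the law of $Y_i$ depends only on $W_i$.

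B. $\Theta$ is a compact box in $\mathbb R^{p+1}\times(0,\infty)$ with $\theta_1,\dots,\theta_C$ in its interior. For every $x\in[0,1]^p$, the pairs $(\mathbf x^T\beta_c,\sigma_c^2)$, $c\le C$, are distinct.

C. If $C\ge2$, the $\pi_c$ are positive and Hölder of order $s\in(0,r+1]$ on $[0,1]^d$, and $nh^{2s}=o(\sqrt N)$.

D. For some $\gamma>0$, $n^\gamma\le N\le n^{1/2-\gamma}$. Also $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(\log n)$.

Conditions (C) and (D) can be met together whenever $s>3d/4$. Below, inequalities hold for large $n$. The constants in $\lesssim$ and $\asymp$ do not depend on $n$, on the cube, or on the fitted mixture. We fix the largest order $\bar K\ge C+1$ under consideration.

### 5.1 Design and Localization

Let $B_j$ be the set of $w$ whose $z$-part lies in the $j$th cube. Put $I_j=\{i:W_i\in B_j\}$ and $m=n/M\ge\sqrt n$. Bernstein's inequality and the Borel–Cantelli lemma give the next two facts for almost every covariate sequence, and we fix such a sequence.

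First, for polynomials $a,a'$ of bounded degree,

$$|I_j|\asymp m,\qquad\sum_{i\in I_j}a(W_i)^2\asymp m\sup_{B_j}a^2,\qquad\sup_{B_j}|aa'|\asymp\sup_{B_j}|a|\,\sup_{B_j}|a'|.\tag{5.1}$$

To see this, rescale $B_j$ to the unit cube, and use concentration of the Gram matrix of the monomials and compactness of finite-dimensional spheres.

Second, let $z_j$ be the center of the $j$th cube, and let $Z_i'$ be the position of $Z_i$ in its cube, rescaled to $[0,1]^d$. For every polynomial $\psi$ and continuous $F$,

$$\max_j\Big|\frac1{|I_j|}\sum_{i\in I_j}\psi(Z_i')F(W_i)-\mathrm E\{F(W)|Z=z_j\}\int_{[0,1]^d}\psi\Big|\to0.\tag{5.2}$$

For a unit vector $u=(u_\beta,u_\sigma)$, put $\omega(u,w)=|\mathbf x^Tu_\beta|+|u_\sigma|$ and $\omega_j(u)=\sup_{w\in B_j}\omega(u,w)$. For small $t$, the set $\{w:\omega(u,w)\le t\}$ is empty unless some slope coordinate of $u$ is bounded away from zero. Its volume is therefore $O(t)$. Each $B_j$ has volume $1/M$, so uniformly in $u$ and $t>0$,

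$$\#\{j:\omega_j(u)\le t\}\lesssim Mt.\tag{5.3}$$

**Lemma 1.** *Let the data have any conditional density $g_n$, and let $K\le\bar K$. There is a constant $A_0$, not depending on $g_n$, such that with probability at least $1-1/n$,*
$$\ell(g)-\ell(g_n)\le-nH^2(g,g_n)+A_0N\log n\qquad\text{for all }g\in\mathcal M_K.$$

*Proof.* In the rescaled coordinates, $g$ has $O(N)$ bounded parameters. It is Lipschitz in them for the maximum norm, with a Lipschitz constant that is a fixed integrable function of $y$. Hence there is a family $\mathcal U$ with $\log|\mathcal U|\lesssim N\log n$ such that each $g\in\mathcal M_K$ has a $U\in\mathcal U$ with $g\le U$ and $\int(U-g)\,dy\le n^{-2}$ for all $w$.

Apply Markov's inequality to $\prod_i\sqrt{U/g_n}\,(Y_i|W_i)$ and take a union bound. With probability at least $1-1/n$, every $U\in\mathcal U$ satisfies

$$\ell(U)-\ell(g_n)\le2\log(n|\mathcal U|)+2\sum_i\Big\{\int\sqrt{Ug_n}\,(y|W_i)\,dy-1\Big\}.$$

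Finally, $\int\sqrt{Ug_n}\le\int\sqrt{gg_n}+1/n$. ∎

**Lemma 2.** *There is $\nu_0\in(0,1]$ with the following property. Let $g=\sum_k\lambda_k\phi_{\vartheta_k}$ and $g'=\sum_l\lambda_l'\phi_{\vartheta_l'}$ belong to $\bigcup_{K\le\bar K}\mathcal M_K$. Fix $k$ and put $\varepsilon=n^{-1}\sum_i\lambda_k(Z_i)$. Then*
$$\varepsilon^{2\bar K+1}\min_l|\vartheta_k-\vartheta_l'|^{2\bar K}\lesssim H(g,g')^{\nu_0}.$$

*Proof.* Repeat components with zero weight so that both mixtures have $\bar K$ terms. First consider two univariate normal mixtures with means and variances in a compact box. The differences of their moments are polynomials in the parameters. By Hilbert's basis theorem, finitely many of these have the same common zeros as all of them; this step is from Belkin and Sinha (2015). Finite normal mixtures are determined by their moments and are identifiable (Teicher, 1963). Thus the polynomial

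$$F=\lambda_k\prod_l\{(\mu_k-\mu_l')^2+(\sigma_k^2-\sigma_l'^2)^2\}$$

vanishes whenever those finitely many moments agree.

The Łojasiewicz inequality states that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_1$ vanishes wherever $F_2$ does, then $|F_1|\lesssim|F_2|^{\nu_0}$ for some $\nu_0\in(0,1]$ (Bochnak et al., 1998, Corollary 2.6.7). Each moment difference is at most a constant times the Hellinger distance, by the Cauchy–Schwarz inequality. Applying these bounds at each $W_i$ and using Jensen's inequality gives $n^{-1}\sum_iF(W_i)\lesssim H(g,g')^{\nu_0}$.

We may assume $\vartheta_k\ne\vartheta_l'$ for all $l$. Let $u_l$ be the direction of $\vartheta_k-\vartheta_l'$. On $B_j$ the function $F$ is a nonnegative polynomial in $w$, so (5.1) gives

$$\sum_{i\in I_j}F(W_i)\gtrsim m\sup_{B_j}F\gtrsim m\sup_{B_j}\lambda_k\prod_l|\vartheta_k-\vartheta_l'|^2\omega_j(u_l)^2.$$

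By (5.3), for a small constant $c_0$ the cubes with $\min_l\omega_j(u_l)\le c_0\varepsilon$ contain at most $n\varepsilon/2$ observations. Over the other cubes, $\sum_jm\sup_{B_j}\lambda_k\gtrsim n\varepsilon$. Summing over them proves the lemma. ∎

By Lemma 2 and Condition (D), we can fix $\nu\in(0,1/(4\bar K)]$ such that, with $e_n=n^{-\nu}$,

$$H(g,g')\le n^{-1/4}\ \Longrightarrow\ \text{each component of either mixture is within }e_n\text{ of one of the other.}\tag{5.4}$$

### 5.2 A Uniform Quadratic Approximation

We treat the null, the bootstrap and the alternatives together. Call a sequence of data densities *regular* if

$$g_n=\bar g(1+\xi_n),\qquad\sup|\xi_n|^2=o(\sqrt N/n),\qquad\bar g=\sum_{k\le K_0}\bar\lambda_k\phi_{\theta_k}\in\mathcal M_{K_0},$$

where:

- the $\bar\lambda_k$ are bounded below by a positive constant;
- $\theta_1,\dots,\theta_C$, which may depend on $n$, converge to a limit satisfying (B);
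- either $K_0=C$, or $K_0=C+1$ and $\theta_{C+1}$ is within $O(e_n)$ of some $\theta_c$, $c\le C$.

A parameter within $O(e_n)$ of $\theta_c$, $c\le C$, is called *near* $\theta_c$. Write $\phi_c=\phi_{\theta_c}$, and let $\bar\pi_c(z)$ be the total weight in $\bar g$ of the components near $\theta_c$. Under (A)–(D), $g_0$ is regular with $K_0=C$: take the Taylor polynomials of the $\pi_c$ on each cube.

Put $\mathcal B_K=\{g\in\mathcal M_K:nH^2(g,\bar g)\le N\log^2n\}$. We have $H(\bar g,g_n)\le\sup|\xi_n|$ and $\mathrm E\exp\{\ell(g_n)-\ell(\bar g)\}\le\exp(n\sup\xi_n^2)$. Lemma 1 therefore shows that, with probability tending to one,

$$\ell(g)-\ell(\bar g)\le-\tfrac12N\log^2n\qquad\text{for all }g\in\mathcal M_K\setminus\mathcal B_K.\tag{5.5}$$

This step uses only the bound on $\xi_n$. By (5.4), every component of a member of $\mathcal B_K$ is near some $\theta_c$, and every $\theta_c$ has such a component near it.

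**Local spaces.** Fix an integer $D\ge4/\nu$. For a function of the form

$$f(y|w)=\sum_{c\le C}\sum_{l\le2D}a_{cl}(w)(y-\mathbf x^T\beta_c)^l\phi_c(y|w),$$

put $|f|_w=\max_{c,l}|a_{cl}(w)|$. By (B), the functions of $y$ in this sum are linearly independent, as one sees by comparing tails. Their Gram matrix in $L^2(dy)$ is uniformly nonsingular by compactness. Since $\sum_c\phi_c\lesssim\bar g\lesssim1$,

$$|f|_w^2\asymp\int f^2\,dy\asymp\int f^2/\bar g\,dy.\tag{5.6}$$

Let $\mathcal H_j$ consist of those $f$ on $\mathbb R\times B_j$ whose coefficients $a_{cl}$ are polynomials of degree at most $D+r$ and which satisfy $\int f\,dy=0$ for all $w$. This space has bounded dimension. Give it the inner product $\langle f,f'\rangle_j=\sum_{i\in I_j}\int(ff'/\bar g)(y|W_i)\,dy$. By (5.1) and (5.6),

$$\|f\|_j\asymp\sqrt m\sup_{w\in B_j}|f|_w,\qquad|f/\bar g|\lesssim m^{-1/2}\|f\|_j(1+|y|)^{2D}.\tag{5.7}$$

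Norms and inner products without a subscript refer to $\mathcal H=\bigoplus_j\mathcal H_j$.

For $\vartheta$ near $\theta_c$, let $\tilde\phi_\vartheta$ be the Taylor polynomial of degree $D$ of $\vartheta\mapsto\phi_\vartheta$ at $\theta_c$. It integrates to one. Its coefficients $a_{cl}$ are polynomials in $\mathbf x^T(\beta-\beta_c)$ and $\sigma^2-\sigma_c^2$, and

$$|\phi_\vartheta-\tilde\phi_\vartheta|\lesssim n^{-4}(1+|y|)^{2D+2}\exp\{O(e_n)(1+y^2)\}\,\phi_c.$$

Suppose all components of $g\in\mathcal M_K$ are near the $\theta_c$. Define $f_g\in\mathcal H$ by replacing every component density in $g-\bar g$ by its Taylor polynomial. The remainder $g-\bar g-f_g$ is $O(n^{-3})\bar g$ for $|y|\le\log n$, and has norm $O(n^{-4})$ in $L^2(dy/\bar g)$. Since

$$\int(g-\bar g)^2\lesssim\int(\sqrt g-\sqrt{\bar g})^2\le\int(g-\bar g)^2/\bar g,$$

(5.6) gives

$$\|f_g\|^2+1\asymp nH^2(g,\bar g)+1.\tag{5.8}$$

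In particular, $\|f_g\|\lesssim\sqrt N\log n=o(\sqrt m)$ on $\mathcal B_K$.

If $g$ has exactly one component near each $\theta_c$, the coefficient $a_{c0}$ of $f_g$ is $\lambda_c\{1+O(e_n)\}-\bar\pi_c+O(e_n)$. Hence

$$\sup|\lambda_c-\bar\pi_c|\lesssim m^{-1/2}\|f_g\|+e_n.\tag{5.9}$$

The definition of $f_g$ and the bound (5.9) also apply to signed weights in $\mathcal S$ that sum to one.

**Scores.** Define $\zeta=(\zeta_j)\in\mathcal H$ by $\langle\zeta_j,f\rangle_j=\sum_{i\in I_j}(f/\bar g)(Y_i|W_i)$. The $\zeta_j$ are independent. We use the Marcinkiewicz–Zygmund inequality in the form $\|\sum U_i\|_{L^k}\lesssim(\sum\|U_i\|_{L^k}^2)^{1/2}$, for independent centered $U_i$ and fixed $k\ge2$.

For $\|f\|_j=1$, the mean of $\langle\zeta_j,f\rangle_j$ is $\sum_{i\in I_j}\int f\xi_n\,dy=O(\sqrt m\sup|\xi_n|)$, and its variance is $1+O(\sup|\xi_n|)$. The $Y_i$ are uniformly sub-Gaussian. Thus, by (5.7), uniformly in $j$,

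$$\mathrm E\|\zeta_j\|_j^k=O(1)\ \text{ for each }k,\qquad\|\mathrm E\zeta_j\|_j^2=o(N^{-1/2}),\qquad\mathrm E(\zeta_j\otimes\zeta_j)=I+o(N^{-1/2}).\tag{5.10}$$

Let $\mathcal E$ be the event that $\max_i|Y_i|\le\log n$, that $\max_j\|\zeta_j\|_j\le n^{\gamma/8}$, and that

$$\Big|\sum_{i\in I_j}(f/\bar g)^2(Y_i|W_i)-\|f\|_j^2\Big|\le n^{\gamma/8}m^{-1/2}\|f\|_j^2\qquad\text{for all }j\text{ and }f\in\mathcal H_j.$$

Then $P(\mathcal E)\to1$. Indeed, in an orthonormal basis each entry of the last quadratic form has $L^k$ norm $O(m^{-1/2})$ for every $k$, so Markov's inequality and a union bound apply.

On $\mathcal E$, if $\max_j\|f_g\|_j\lesssim\sqrt N\log n$, then $f_g/\bar g$ is uniformly $o(1)$ at the data points. Expanding the logarithm gives

$$\Big|2\{\ell(g)-\ell(\bar g)\}-2\langle\zeta,f_g\rangle+\|f_g\|^2\Big|\le\kappa_n\sum_j(1+\|f_g\|_j^3),\tag{5.11}$$

with $\kappa_n\asymp n^{\gamma/8}m^{-1/2}$. Condition (D) gives $m^{-1/2}\lesssim n^{-\gamma}N^{-1/2}$, so

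$$\kappa_n\sqrt N\log n\to0,\qquad\kappa_nMn^{3\gamma/8}=o(\sqrt N).\tag{5.12}$$

**Lemma 3.** *Let $t$ range over a subset of a Euclidean space of bounded dimension. Let $A_j(t)$ be the difference of the orthogonal projections onto two subspaces of $\mathcal H_j$, either of which may be $\{0\}$. Suppose each subspace is spanned by a bounded number of vectors that are polynomials in $t$ of bounded degree. If $M^{-1}\sum_j\|A_j(t)\|^2\le\delta^2$ for all $t$, then*
$$\mathrm E\sup_t\Big|\sum_j\{\langle\zeta_j,A_j(t)\zeta_j\rangle_j-\operatorname{tr}A_j(t)\}\Big|\lesssim\delta^{1/3}\sqrt N+o(\sqrt N).$$

*Proof.* We may assume $\delta\le1$. By (5.10), replacing the traces by expectations costs $o(\sqrt N)$. In orthonormal bases, it then suffices to bound $\mathrm E\sup_t|\sum_ja_j(t)(U_j-\mathrm EU_j)|$. Here $a_j(t)\in[-1,1]$ is one entry of $A_j(t)$, and $U_j$ is a product of two coordinates of $\zeta_j$.

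The vanishing of Gram determinants decides which spanning vectors form a basis. Given a basis, the projection is a rational function of $t$. So whether $a_j(t)$ exceeds a given number is determined by the signs of a bounded number of polynomials in $t$ of bounded degree. Any $k$ such polynomials have a number of sign patterns that is polynomial in $k$ (Warren, 1968; Goldberg and Jerrum, 1995). Hence the functions $j\mapsto a_j(t)$ form a VC-subgraph class of bounded index. Their $\epsilon$-covering numbers in $L^4$ of the uniform law on $\{1,\dots,M\}$ are therefore bounded by a fixed polynomial in $1/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Their $L^4$ norms are at most $\delta^{1/2}$.

Symmetrize with random signs. Given the $U_j$, the resulting process is sub-Gaussian for a metric bounded by $\sqrt M(M^{-1}\sum_jU_j^4)^{1/4}$ times the $L^4$ metric. Dudley's entropy bound and (5.10) give the bound

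$$\sqrt M\int_0^{\sqrt\delta}\sqrt{1+\log(1/\epsilon)}\,d\epsilon\lesssim\delta^{1/3}\sqrt N.\qquad∎$$

### 5.3 Maximizing over the Proportions

Let $\eta=(\vartheta_1,\dots,\vartheta_K)$ have all its components near the $\theta_c$. Define

$$V_j(\eta)=\Big\{\sum_ka_k(z)\tilde\phi_{\vartheta_k}:\ a_k\text{ polynomials of degree}\le r,\ \sum_ka_k=0\Big\}\subset\mathcal H_j.$$

This space has dimension at most $(K-1)R$. Let $P_j(\eta)$ project onto it, let $P(\eta)=\bigoplus_jP_j(\eta)$, and put

$$Q(\eta)=\|P(\eta)\zeta\|^2,\qquad b(\eta)=\{I-P(\eta)\}f_g,$$

where $g$ is any mixture with components $\eta$ and weights in $\mathcal S$. The vector $b(\eta)$ does not depend on the weights. For each assignment of the components to the $\theta_c$, the natural spanning vectors of $V_j(\eta)$ are polynomials in $\eta$. Lemma 3 gives

$$\sup_\eta Q(\eta)\le(K-1)N+O_p(\sqrt N).\tag{5.13}$$

**Lemma 4.** *For $g\in\mathcal B_K$, let $\eta$ be obtained by moving its components a distance $O(n^{-3})$ to distinct points of a grid of mesh $n^{-3}$ in $\Theta$. Uniformly over $g\in\mathcal B_K$,*
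$$2\{\ell(g)-\ell(\bar g)\}\le Q(\eta)-\tfrac14\|b(\eta)\|^2+o_p(\sqrt N).$$

*Proof.* On $\mathcal E$, the move changes $\ell(g)$ by $o(1)$ and $H(g,\bar g)$ by $O(n^{-3})$. So we may assume that $g$ has components $\eta$, with $\|f_g\|\lesssim\sqrt N\log n$.

On cube $j$, write $f_g=v_j+b_j$ with $v_j\in V_j(\eta)$. We have $\|f_g\|_j^3\le4\|v_j\|_j^3+4\|b_j\|_j^3$, and $4\kappa_n\|f_g\|_j\le1/2$ by (5.12). The contribution of cube $j$ to the upper bound in (5.11) is thus at most

$$\big\{2\langle\zeta_j,v_j\rangle_j-\|v_j\|_j^2+4\kappa_n\|v_j\|_j^3\big\}+2\langle\zeta_j,b_j\rangle_j-\tfrac12\|b_j\|_j^2+\kappa_n.$$

The term in braces is negative if $\|v_j\|_j>4\|\zeta_j\|_j$. Otherwise it is at most $\|P_j(\eta)\zeta_j\|_j^2+256\kappa_n\|\zeta_j\|_j^3$. Summing and using (5.12), with $b=b(\eta)$,

$$2\{\ell(g)-\ell(\bar g)\}\le Q(\eta)+2\langle\zeta,b\rangle-\tfrac12\|b\|^2+o(\sqrt N).$$

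For each grid point with $b\ne0$, all moments of $\langle\zeta-\mathrm E\zeta,b\rangle/\|b\|$ are bounded. The grid has polynomial size. So with probability tending to one, at all grid points,

$$2\langle\zeta,b\rangle\le2\|b\|(\|\mathrm E\zeta\|+n^{\gamma/8})\le\tfrac14\|b\|^2+4(\|\mathrm E\zeta\|+n^{\gamma/8})^2.$$

The last term is $o(\sqrt N)$, by (5.10) and $N\ge n^\gamma$. ∎

A matching lower bound must respect the positivity of the proportions.

**Lemma 5.** *Let $g^\circ\in\mathcal M_K$ be nonrandom, with components $\eta$ near the $\theta_c$, weights bounded below by a positive constant, and $\|f_{g^\circ}\|=O(1)$. Let $J$ be a nonrandom set of cubes. Suppose that for $j\in J$ and all $(a_k)$ as in the definition of $V_j(\eta)$,*
$$\max_k\sup_{B_j}|a_k|\lesssim n^{-\gamma/4}\Big\|\sum_ka_k\tilde\phi_{\vartheta_k}\Big\|_j.\tag{5.14}$$
*Then*
$$2\{L_K-\ell(\bar g)\}\ge\sum_{j\in J}\|P_j(\eta)\zeta_j\|_j^2+o_p(\sqrt N)=(K-1)R|J|+O_p(\sqrt N).$$

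*Proof.* For $j\in J$, write $P_j(\eta)\zeta_j=\sum_ka_k\tilde\phi_{\vartheta_k}$. On $\mathcal E$, (5.14) gives $\sup|a_k|\lesssim n^{-\gamma/8}$. Adding these polynomials to the weights of $g^\circ$ therefore yields a mixture $g\in\mathcal M_K$. It satisfies $f_g=f_{g^\circ}+P_J\zeta$, where $P_J=\bigoplus_{j\in J}P_j(\eta)$. By (5.11) and (5.12),

$$2\{\ell(g)-\ell(\bar g)\}=\|P_J\zeta\|^2+2\langle\zeta,(I-P_J)f_{g^\circ}\rangle-\|f_{g^\circ}\|^2+o(\sqrt N).$$

The inner product is $O_p(1+\|\mathrm E\zeta\|)=o_p(\sqrt N)$. Also (5.14) forces $\dim V_j(\eta)=(K-1)R$ for $j\in J$. The final equality follows from (5.10) and Chebyshev's inequality. ∎

**Proof of Theorem 1(a).** We prove the result for every regular sequence with $K_0=C$. It suffices to show that for $C\le K\le\bar K$,

$$2\{L_K-\ell(\bar g)\}=(K-1)N+O_p(\sqrt N).\tag{5.15}$$

The upper bound follows from (5.5), Lemma 4 and (5.13). For $K=C$, the lower bound is Lemma 5 with $g^\circ=\bar g$, since (5.7) implies (5.14) on all cubes.

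Now let $k=K-C\ge1$. We use Gauss–Hermite quadrature, a standard way to construct nearly equal normal mixtures (see Wu and Yang, 2020). Let $t_0,\dots,t_k$ be the nodes and $\varpi_0,\dots,\varpi_k>0$ the weights for the standard normal law. The Hermite polynomials then satisfy $\sum_l\varpi_l\mathrm{He}_i(t_l)=0$ for $1\le i\le2k+1$.

Define $\tau$ by $\tau^k=n^{\gamma/4}m^{-1/2}$. Then $\tau^k\lesssim n^{-1/4}$ and $\tau\lesssim e_n$. Form $g^\circ$ from $\bar g$ by replacing its first component with $k+1$ components. The $l$th has weight $\varpi_l\bar\pi_1$, intercept shifted by $\tau t_l$, and variance $\sigma_1^2-\tau^2$. The identity $\partial_{\sigma^2}\phi=\frac12\partial_\mu^2\phi$ and the Hermite generating function show that its Taylor polynomial is

$$\sum_{i\le2k+1}\frac{\tau^i\mathrm{He}_i(t_l)}{i!}\,\partial_\mu^i\phi_1+O(\tau^{2k+2})$$

in the norm $|\cdot|_w$. Hence $|f_{g^\circ}|_w\lesssim\tau^{2k+2}\lesssim n^{-1/2}$, and $\|f_{g^\circ}\|=O(1)$.

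To check (5.14), take $v\in V_j(\eta)$, and let $a_0,\dots,a_k$ be its coefficients on the new components. Reading off the coefficients of $\partial_\mu^i\phi_1$ gives

$$\tau^i\Big|\sum_la_l\mathrm{He}_i(t_l)\Big|\lesssim|v|_w+\tau^{2k+2}\max_l|a_l|,\qquad0\le i\le k.$$

The matrix $\{\mathrm{He}_i(t_l)\}_{0\le i,l\le k}$ is invertible. Therefore $\max_l|a_l|\lesssim\tau^{-k}|v|_w\lesssim n^{-\gamma/4}\|v\|_j$. The coefficients on the other components are $O(|v|_w)$. Lemma 5 applies on all cubes and proves (5.15). ∎

### 5.4 The Limit Law

Define

$$V_j^0=V_j(\theta_1,\dots,\theta_C),\qquad V_j(c,u)=V_j^0+\{\psi(z)\partial_u\phi_c:\deg\psi\le r\}.$$

Let $P_j^0$ and $P_j(c,u)$ be the projections onto these spaces, and let $Q_0$ and $Q(c,u)$ be the corresponding squared norms of the projections of $\zeta$. With $\mu_c=\mathbf x^T\beta_c$,

$$\partial_u\phi_c=\Big\{\mathbf x^Tu_\beta\frac{y-\mu_c}{\sigma_c^2}+u_\sigma\frac{(y-\mu_c)^2-\sigma_c^2}{2\sigma_c^4}\Big\}\phi_c.\tag{5.16}$$

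So $v'=\sum_{l\le C}a_l'\phi_l+\psi\,\partial_u\phi_c$ satisfies $|v'|_w\asymp\max_l|a_l'|+|\psi|\,\omega(u,w)$. For $v'\in V_j(c,u)$, (5.1) and (5.7) give

$$\|v'\|_j\asymp\sqrt m\Big\{\max_l\sup_{B_j}|a_l'|+\omega_j(u)\sup_{B_j}|\psi|\Big\}.\tag{5.17}$$

Since $\omega_j(u)>0$, we have $\dim V_j^0=(C-1)R$ and $\dim V_j(c,u)=CR$.

**Lemma 6.** *Let $\vartheta_l$ be near $\theta_l$ for $l\le C$. Let $\vartheta_{C+1}=\vartheta_c+\delta u$ with $|u|=1$ and $0<\delta\lesssim e_n$. Then, on every cube,*
$$\|P_j(\vartheta_1,\dots,\vartheta_C)-P_j^0\|\lesssim e_n,\qquad\|P_j(\vartheta_1,\dots,\vartheta_{C+1})-P_j(c,u)\|\lesssim e_n,$$
*and the projections in each pair have equal rank. Moreover, (5.14) holds for $(\vartheta_1,\dots,\vartheta_{C+1})$ on the cubes with $\sqrt m\,\delta\,\omega_j(u)\gtrsim n^{\gamma/4}$.*

*Proof.* Given $v=\sum_{k\le C+1}a_k\tilde\phi_{\vartheta_k}$, put $a_c'=a_c+a_{C+1}$, $a_l'=a_l$ for the other $l\le C$, and $\psi=\delta a_{C+1}$. Then

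$$v=\sum_{l\le C}a_l'\tilde\phi_{\vartheta_l}+\psi\,\frac{\tilde\phi_{\vartheta_c+\delta u}-\tilde\phi_{\vartheta_c}}\delta.$$

We have $|\tilde\phi_{\vartheta_l}-\phi_l|_w\lesssim e_n$. At a given $w$, the difference quotient is an average of derivatives with respect to the mean and variance, in the direction $(\mathbf x^Tu_\beta,u_\sigma)$. It therefore differs from $\partial_u\phi_c$ by $O\{e_n\omega(u,w)\}$ in $|\cdot|_w$.

Thus $\|v-v'\|_j\lesssim e_n\|v'\|_j$, with $v'$ as above. The map $v'\mapsto v$ is a linear bijection between the two spaces. For subspaces of equal dimension, the distance between the projections is the largest distance from a unit vector of one to the other. This proves the second bound, and the case $\psi=0$ proves the first. The last assertion follows from (5.17) and $\|v\|_j\asymp\|v'\|_j$. ∎

**Proof of Theorem 2.** We prove (a) for every regular sequence with $K_0=C$ whose parameters converge to those of $g_0$ and whose weights converge uniformly to the $\pi_c$. Put

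$$\Pi_j(c,u)=P_j(c,u)-P_j^0,\qquad G_n(c,u)=\frac{Q(c,u)-Q_0-N}{\sqrt{2N}}=\frac1{\sqrt{2N}}\sum_j\big\{\|\Pi_j(c,u)\zeta_j\|_j^2-R\big\}.$$

Each $\Pi_j(c,u)$ is a projection of rank $R$.

*Step 1: equicontinuity.* By (5.17), $\|P_j(c,u)-P_j(c,u')\|\lesssim|u-u'|/\omega_j(u)$. Treating the cubes with $\omega_j(u)\le|u-u'|^{1/2}$ by (5.3) gives

$$M^{-1}\sum_j\|P_j(c,u)-P_j(c,u')\|^2\lesssim|u-u'|^{1/2}.$$

Lemma 3, with $t=(u,u')$, shows that $G_n$ is asymptotically equicontinuous.

*Step 2: finite-dimensional limits.* By (5.10), $\mathrm EG_n(c,u)\to0$, and the summands are independent with bounded moments. The third and fourth cumulants of $\zeta_j$ are $O(m^{-1/2})$ by (5.7). Hence

$$\mathrm{Cov}\{G_n(c,u),G_n(c',u')\}=\int_{[0,1]^d}R^{-1}\operatorname{tr}\{\Pi_{j(z)}(c,u)\Pi_{j(z)}(c',u')\}\,dz+o(1),$$

where $j(z)$ is the cube containing $z$.

Take an orthonormal basis of the polynomials of degree at most $r$ in $L^2([0,1]^d)$, and transplant it to that cube. Multiply it by each of the functions

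$$\phi_1-\phi_C,\ \dots,\ \phi_{C-1}-\phi_C,\quad\partial_u\phi_c,\quad\partial_{u'}\phi_{c'}.$$

For any two of these functions, $\int ff'/\bar g\,dy$ converges uniformly in $w$ to its continuous counterpart under $g_0$. By (5.2), the Gram matrix of the products, divided by $|I_{j(z)}|$, converges to $I_R\otimes\Gamma_z$. Here $\Gamma_z$ is the Gram matrix of the displayed functions for $[\cdot,\cdot]_z$.

The set $\{w:\omega(u,w)=0\}$ is null. So by (5.6) and (5.16), for almost every $z$ the differences $\phi_l-\phi_C$ together with either one of the two derivatives are linearly independent for $[\cdot,\cdot]_z$. At such $z$ the integrand converges to $\rho_z^2(c,u;c',u')$. It is bounded by one, so the covariance converges to (2.2). Lyapunov's theorem gives the finite-dimensional limits. With Step 1, $G_n$ converges weakly in the supremum norm to a process $G$ with continuous paths.

*Step 3: reduction to $G_n$.* A member of $\mathcal B_C$ has one component near each $\theta_c$. A member of $\mathcal B_{C+1}$, after the move to the grid and relabeling, has the form in Lemma 6. Lemmas 3 and 6 show that, uniformly over such $\eta$,

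$$Q(\eta)=Q_0+o_p(\sqrt N)\quad(K=C),\qquad Q(\eta)=Q(c,u)+o_p(\sqrt N)\quad(K=C+1).\tag{5.18}$$

By (5.5), Lemma 4, and Lemma 5 with $g^\circ=\bar g$, we get $2\{L_C-\ell(\bar g)\}=Q_0+o_p(\sqrt N)$. Another use of (5.5) and Lemma 4 gives

$$(T_{C+1}-N)/\sqrt{2N}\le\sup_{c,u}G_n(c,u)+o_p(1).$$

For the reverse bound, fix $(c,u)$ with $u_\sigma\ne0$, and let $\delta=n^{\gamma/4}m^{-1/2}\lesssim n^{-1/4}$. Form $g^\circ$ from $\bar g$ by replacing $\theta_c$ with $\theta_c\pm\delta u$, each of weight $\bar\pi_c/2$. Then $\|f_{g^\circ}\|^2\lesssim n\delta^4=O(1)$. Since $\omega_j(u)\ge|u_\sigma|$, Lemma 6 gives (5.14) on every cube. Lemma 5 and (5.18) yield

$$(T_{C+1}-N)/\sqrt{2N}\ge G_n(c,u)+o_p(1).$$

This holds simultaneously for any finite set of such pairs. These pairs are dense, so Step 1 gives $(T_{C+1}-N)/\sqrt{2N}=\sup G_n+o_p(1)$. Part (a) follows.

*Step 4: the case $C=1$.* There is no projection to take, and (5.16) gives

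$$[\partial_u\phi_1,\partial_{u'}\phi_1]_z=u^T\mathcal I(z)u',\qquad\mathcal I(z)=\operatorname{diag}\Big\{\frac{\mathrm E(\mathbf x\mathbf x^T|Z=z)}{\sigma_1^2},\ \frac1{2\sigma_1^4}\Big\}.$$

This does not involve $\beta_1$, and rescaling $u_\beta$ and $u_\sigma$ removes $\sigma_1^2$ from the cosines. If $\mathcal I$ is constant, put $v=\mathcal I^{1/2}u/|\mathcal I^{1/2}u|$. Then (2.2) equals $(v^Tv')^2$, which is the covariance function of $v\mapsto v^T\Xi v$. The maximum of this process over the sphere is $\lambda_{\max}(\Xi)$. ∎

**Proof of Theorem 1(b).** Let $K<C$ and $g\in\mathcal M_K$. Some $\theta_c$ is bounded away from all the components of $g$, so Lemma 2 gives $H(g,\bar g)\gtrsim1$. By Lemma 1, $L_C-L_K\gtrsim n$ with probability tending to one. Since $\mathrm{pen}_n=o(n)$, we get $P(\hat C<C)\to0$.

If $(\mathrm{pen}_n-N)/\sqrt N\to\infty$, part (a) gives $P(\hat C>C)\to0$. Otherwise $\mathrm{pen}_n\le N+t\sqrt{2N}$ along a subsequence, for some finite $t$. Along it,

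$$\liminf P(\hat C\ne C)\ge\liminf P(T_{C+1}>\mathrm{pen}_n)\ge P(G^*>t)>0,$$

because each $G(c,u)$ is standard normal. ∎

### 5.5 Bootstrap and Power

**Proof of Theorem 3(a).** The almost surely finite supremum of a separable centered Gaussian process with unit variances has a continuous distribution (Chernozhukov et al., 2014). This applies to $G^*$.

By (5.5), $\hat g\in\mathcal B_C$ with probability tending to one. By (5.4) and (5.9), every nonrandom sequence from $\mathcal B_C$ is itself regular, with $K_0=C$ and $\xi_n=0$. After relabeling, its parameters converge to those of $g_0$ and its weights converge uniformly to the $\pi_c$. The proof of Theorem 2 applies to each such sequence.

Hence the distribution function of $(T_{C+1}-N)/\sqrt{2N}$ under $g$ converges to that of $G^*$, uniformly in its argument and in $g\in\mathcal B_C$. The bootstrap $p$-value is therefore asymptotically uniform. ∎

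**Proof of Theorem 3(b).** Replace the proportions of $g_n$ by approximants in $\mathcal S$ that sum to one. This gives $\bar g\in\mathcal M_{C+1}$, with weights bounded below and $\sup|\xi_n|^2=o(\sqrt N/n)$. So (5.5) holds.

Since $\hat g\in\mathcal M_C$, Lemma 1 shows that $T_{C+1}^*\le2A_0N\log n$ with bootstrap probability at least $1-1/n$. If $\hat g\notin\mathcal B_C$, then on the event (5.5) we have $T_{C+1}\ge N\log^2n$, and the test rejects.

It remains to treat the event $\hat g\in\mathcal B_C$, along the $n$ for which $\mathcal B_C$ is nonempty. For these $n$, (5.4) places two components of $\bar g$ within $2e_n$ of each other. One of them must be the last, so $g_n$ is regular with $K_0=C+1$. Every sequence from $\mathcal B_C$ is regular with $K_0=C$, by (5.4) and (5.9). By (5.15), the bootstrap critical value is therefore $N+O(\sqrt N)$.

*The null fit.* Lemma 4 and (5.13) give

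$$2\{L_C-\ell(\bar g)\}\le(C-1)N-\tfrac14\|b(\eta)\|^2+O_p(\sqrt N),$$

where $\eta$ is the grid point assigned to $\hat g$. By its definition, $b(\eta)=f_{g'}$ for some $g'$ with components $\eta$ and possibly signed weights in $\mathcal S$ that sum to one. Since $\|b(\eta)\|\lesssim\sqrt N\log n$, (5.9) shows that these weights are bounded below by a positive constant. So $g'\in\mathcal M_C$. As $H(\bar g,g_n)=o(\Delta_n)$, (5.8) gives $\|b(\eta)\|^2\gtrsim n\Delta_n^2$.

*The larger fit.* Write $\theta_{C+1}=\theta_c+\bar\delta u$ with $\bar\delta\ge0$ and $|u|=1$. If $\bar\delta\ge n^{-1/4}$, take $g^\circ=\bar g$. Otherwise replace these two components by $\theta_c\pm3n^{-1/4}u$, with weights

$$\tfrac12\bar\pi_c\pm\tfrac16n^{1/4}\bar\delta\,\bar\lambda_{C+1}\ \ge\ \tfrac13\bar\pi_c.$$

The Taylor terms of orders zero and one are unchanged, so $|f_{g^\circ}|_w\lesssim n^{-1/2}$ and $\|f_{g^\circ}\|=O(1)$.

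In both cases the two components are at least $n^{-1/4}$ apart. By Lemma 6, (5.14) holds on the cubes with $\omega_j(u)>n^{1/4+\gamma/4}m^{-1/2}$. By (5.3), the number of other cubes is $O(N^{3/2}n^{\gamma/4-1/4})$, which is $o(\sqrt N)$ because $N\le n^{1/4-\gamma}$. Lemma 5 gives $2\{L_{C+1}-\ell(\bar g)\}\ge CN+O_p(\sqrt N)$.

Subtracting, $T_{C+1}\ge N+c_0n\Delta_n^2+O_p(\sqrt N)$ for a constant $c_0>0$. This exceeds the critical value with probability tending to one. ∎

**Proof of Theorem 3(c).** We use the random-sign method (see Ingster and Suslina, 2003). Choose $\delta$ with $\delta/\Delta_n^0\to\infty$, $n\delta^2\to\infty$ and $n\delta^2=o(\sqrt N)$. Let $u$ be the intercept direction and let $\pi_*=\frac14\min\pi_1$. For $\iota\in\{-1,1\}^M$, define $g_\iota$ on cube $j$ by replacing the term $\pi_1\phi_1$ of $g_0$ with

$$(\tfrac12\pi_1+\pi_*\iota_j)\phi_{\theta_1+\delta u}+(\tfrac12\pi_1-\pi_*\iota_j)\phi_{\theta_1-\delta u}.$$

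Every sequence of such densities is admissible. We have $g_\iota-g_0=f_0+\iota_jf_1$, where $f_0$ and $f_1$ do not depend on $\iota$ and have norms $O(\delta^2)$ and $O(\delta)$ in $L^2(dy/g_0)$.

Let $\Lambda$ be the likelihood ratio against $g_0$, averaged over uniform $\iota$. With $\iota'$ an independent copy of $\iota$, the inequality $1+t\le e^t$ gives

$$\mathrm E_{g_0}\Lambda^2\le e^{O(n\delta^4)}\prod_j\mathrm E\exp\{A_j(\iota_j+\iota_j')+A_j'\iota_j\iota_j'\},$$

where $|A_j|\lesssim m\delta^3$ and $|A_j'|\lesssim m\delta^2=o(1)$. The exponents are bounded and have mean zero. So the right side is at most $\exp\{O(n\delta^4+Mm^2\delta^4)\}=1+o(1)$. The power of the test, averaged over $\iota$, is thus at most $\alpha+o(1)$.

We finish by showing that most $g_\iota$ are at distance of order at least $\delta$ from $\mathcal M_C$. Suppose $g\in\mathcal M_C$ and $H(g,g_\iota)\le\delta$. Then $g$ lies in the set $\mathcal B_C$ associated with $g_0$, so it has one component near each $\theta_c$. Let $\lambda_1$ and $\beta$ be the weight and regression vector of the component near $\theta_1$.

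Replace the component densities in $g-g_\iota$ by their Taylor polynomials, and let $f$ be the part of the result that multiplies $\phi_1$. On cube $j$,

$$\int f\,dy=\lambda_1-\pi_1,\qquad\int(y-\mu_1)f\,dy=\lambda_1\mathbf x^T(\beta-\beta_1)-2\pi_*\delta\iota_j.$$

Both integrals are $O(|f|_w)$. The argument for (5.8) works pointwise in $w$, and therefore gives

$$nH^2(g,g_\iota)+1\gtrsim\sum_i\big\{\pi_1(Z_i)\mathbf x_i^T(\beta-\beta_1)-2\pi_*\delta\,\iota_{j(Z_i)}\big\}^2.$$

The vectors $\{\pi_1(Z_i)\mathbf x_i^T(\beta-\beta_1)\}_{i\le n}$ lie in a fixed subspace of $\mathbb R^n$ of dimension at most $p+1$. The vector $\{\iota_{j(Z_i)}\}_{i\le n}$ has squared norm $n$. Its projection on that subspace has expected squared norm at most $(p+1)\max_j|I_j|=o(n)$.

Hence $\inf_{g\in\mathcal M_C}H(g,g_\iota)\gtrsim\delta$ for all but a vanishing fraction of the sign vectors. At least one of these has power at most $\alpha+o(1)$. ∎

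## REFERENCES

Belkin, M. and Sinha, K. (2015). Polynomial learning of distribution families. *SIAM Journal on Computing*, 44, 889–911.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138, 33–73.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chen, J. and Li, P. (2009). Hypothesis test for normal mixture models: the EM approach. *Annals of Statistics*, 37, 2523–2542.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Annals of Statistics*, 42, 1787–1818.

Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Annals of Statistics*, 27, 1178–1209.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics*, 37, 979–1012.

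Fan, J., Zhang, C., and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Annals of Statistics*, 29, 153–193.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59, 1115–1128.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

Goldfeld, S. M. and Quandt, R. E. (1973). A Markov model for switching regressions. *Journal of Econometrics*, 1, 3–15.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

Huang, M., Li, R., and Wang, S. (2013). Nonparametric mixture of regression models. *Journal of the American Statistical Association*, 108, 929–941.

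Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. *Journal of the American Statistical Association*, 107, 711–724.

Huang, M., Yao, W., Wang, S., and Chen, Y. (2018). Statistical inference and applications of mixture of varying coefficient models. *Scandinavian Journal of Statistics*, 45, 618–643.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kasahara, H. and Shimotsu, K. (2015). Testing the number of components in normal mixture regression models. *Journal of the American Statistical Association*, 110, 1632–1645.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A*, 62, 49–66.

Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics*, 31, 807–832.

Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

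Shen, J. and He, X. (2015). Inference for subgroup analysis with a structured logistic-normal mixture model. *Journal of the American Statistical Association*, 110, 303–312.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 1265–1269.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 1981–2007.

Xiang, S., Yao, W., and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. *Statistical Science*, 34, 391–404.

Young, D. S. and Hunter, D. R. (2010). Mixtures of regressions with predictor-dependent mixing proportions. *Computational Statistics and Data Analysis*, 54, 2253–2266.

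Zhao, Q., Greenwood, C. M. T., and Zhang, Q. (2026). Varying-coefficient mixture of experts model for dynamic heterogeneous populations: application to mouse cortical development. arXiv:2601.01699.
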